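\documentclass[preprint,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for $\varepsilon$-Greedy Multi-Armed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hasuo et al.\ sample the control flows of a probabilistic program by an $\varepsilon$-greedy algorithm. Their convergence theorem says that, with $K$ arms and $T$ rounds, the expected visit frequencies are within $O(K^{7/3}(\log T/T)^{1/4})$ of the target distribution. We give a short proof that rests on the variance of a sample mean and the Cauchy--Schwarz inequality, and needs no concentration bound. It yields the stronger estimate $O(K^{5/6}(\log T/T)^{1/3})$, with explicit constants. The rate in $T$ is sharp for this algorithm.
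\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

\paragraph{Sampling Control Flows}
Inference on a probabilistic program can be split into choosing a control flow and sampling data along it~\cite{Zhou,Hasuo}. Hasuo, Oyabu, Eberhart, Suenaga, Cho and Katsumata~\cite{Hasuo} aim to choose each flow in proportion to its likelihood, which is learned only from noisy observations. They call this task \emph{multi-armed sampling}, the flows being the arms, and address it by an $\varepsilon$-greedy algorithm. Their main theorem~\cite[Section~3.1 and Appendix~A.2]{Hasuo} concerns $K$ arms with likelihoods $p_1,\dotsc,p_K$. It states that the number $T_k(T)$ of pulls of arm $k$ in $T$ rounds satisfies
\begin{equation}\label{eq:original}
 \left|\frac{\E\,T_k(T)}{T}-\frac{p_k}{\sum_j p_j}\right|
 =O\Bigl(K^{7/3}\Bigl(\frac{\log T}{T}\Bigr)^{1/4}\Bigr).
\end{equation}

\paragraph{Challenges in Proving Convergence}
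There are two obstacles. The first is \emph{adaptivity}: the estimate of $p_j$ in a given round averages a random number of observations, and that number depends on the observed values. The second is \emph{normalization}: the algorithm divides by the sum of its estimates, which can be arbitrarily small.

The proof in~\cite{Hasuo}---the only earlier proof of~\eqref{eq:original} that we know---treats both by the method of \emph{clean events}~\cite{Slivkins}. It applies Hoeffding's inequality to the estimates and again to the visit counts, and conditions on the resulting events. It then discards an initial segment of the run, expands the quotient asymptotically, and balances five error terms by optimizing two exponents. We replace these steps by the following two ideas.

\paragraph{Idea 1: Summing over Pulls}
We look at the estimate of an arm only in the rounds where that arm is pulled. Whatever the algorithm does, we then see the means of $0,1,2,\dotsc$ observations, each at most once. Their expected squared errors add up to a harmonic sum. Exploration pulls the arm with a guaranteed probability in each round, so this sum also controls the error over \emph{all} rounds. We never need to know how often an arm has been pulled.

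Both ingredients come from the bandit literature. Indexing observations by pulls is standard; see e.g.~\cite[Section~4.6]{LS}. Passing from the squared error of the chosen arm to that of every arm, through the exploration probability and Cauchy--Schwarz, is how Foster and Rakhlin analyze $\varepsilon$-greedy for contextual bandits~\cite[Section~3]{FR}. Theirs is the closest argument to ours.

\paragraph{Idea 2: Clearing the Random Denominator}
We write proportional sampling as a linear relation between estimates and probabilities. Rearranging it bounds the error of the probabilities by that of the estimates, with the \emph{true} total likelihood as the only denominator. This elementary bound holds on every run, so there is no bad event to exclude.

\paragraph{Contributions and Organization}
Our contribution is to show that these ideas suffice for~\eqref{eq:original}, and that they improve both of its exponents. Section~\ref{sec:setting} recalls the problem and the algorithm. The whole proof is in Section~\ref{subsec:proof}. Section~\ref{subsec:sharp} discusses sharpness and related analyses.

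\paragraph{Notations}
Logarithms are natural, $\mathbf{1}_A$ is the indicator of an event $A$, and sums over $j$ range over all arms.

\section{Multi-Armed Sampling}\label{sec:setting}

\subsection{The Problem}

\begin{definition}[multi-armed sampling, from~\cite{Hasuo}]\label{def:problem}
Each arm $k\in\{1,\dotsc,K\}$ has i.i.d.\ random variables $X_{k,1},X_{k,2},\dotsc$ with values in $[0,1]$ and unknown mean $p_k$, its \emph{likelihood}. In round $t$, the sampler pulls an arm $k^{(t)}$ and observes $X_{k^{(t)},t}$. The \emph{history} $H_t$ lists the pulls and observations of rounds $1,\dotsc,t$. Observations are fresh, that is, each $X_{k,t}$ is independent of $(H_{t-1},k^{(t)})$.

The \emph{visit count} $T_k(T)$ is the number of rounds $t\le T$ with $k^{(t)}=k$. The aim is to bring $T_k(T)/T$ close to $p_k/Z$, where $Z=\sum_j p_j>0$.
\end{definition}

\subsection{The $\varepsilon$-Greedy Algorithm}

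\begin{definition}[$\varepsilon$-greedy sampling, from~\cite{Hasuo}]\label{def:algo}
Let $\hat p_{k,t}$ be the mean of the observations from arm $k$ in rounds $1,\dotsc,t$, or $0$ if there are none. Put
\[
 \varepsilon_t=\min\Bigl\{1,\Bigl(\frac{K\log t}{t}\Bigr)^{1/3}\Bigr\}.
\]
In round $t$, the algorithm pulls a uniformly random arm with probability $\varepsilon_t$. Otherwise it draws an arm from a distribution $(q_{k,t})_k$, determined by $H_{t-1}$, that is proportional to the estimates:
\begin{equation}\label{eq:prop}
 \hat p_{k,t-1}=q_{k,t}\sum_j\hat p_{j,t-1}\qquad\text{for each $k$.}
\end{equation}
The probability of pulling arm $k$ is thus
\begin{equation}\label{eq:pi}
 \pi_{k,t}:=\Prob(k^{(t)}=k\mid H_{t-1})
 =\frac{\varepsilon_t}{K}+(1-\varepsilon_t)\,q_{k,t}.
\end{equation}
\end{definition}

This spells out two corner cases that are implicit in~\cite{Hasuo}. An exploration rate above $1$ is read as $1$. When all estimates are $0$, every distribution satisfies~\eqref{eq:prop}, and any choice is allowed.

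\section{Convergence of the $\varepsilon$-Greedy Algorithm}\label{sec:conv}

\subsection{The Convergence Theorem}\label{subsec:proof}

\begin{theorem}[convergence]\label{thm:main}
For every arm $k$ and every $T\ge4$, the algorithm of Definition~\ref{def:algo} satisfies
\begin{equation}\label{eq:main}
 \left|\frac{\E\,T_k(T)}{T}-\frac{p_k}{Z}\right|
 \le\Bigl(\frac32+\frac1Z\sum_j\sqrt{2p_j}\Bigr)
    \Bigl(\frac{K\log T}{T}\Bigr)^{1/3}.
\end{equation}
\end{theorem}

Since $\sum_j\sqrt{p_j}\le\sqrt{KZ}$, the right-hand side is at most
\[
 \Bigl(\frac32+\sqrt{\frac2Z}\,\Bigr)K^{5/6}\Bigl(\frac{\log T}{T}\Bigr)^{1/3}.
\]
This implies~\eqref{eq:original}, because $K\ge1$ and $\log T/T<1$. The constant depends on $Z$, as it does in~\cite{Hasuo}; see Remark~\ref{rem:Z}.

\begin{proof}
Put $\eta=(K\log T/T)^{1/3}$. The left-hand side of~\eqref{eq:main} is at most $1$, so we may assume $\eta\le1$. The function $(\log t)/t$ decreases for $t\ge3$ and has the same value at $2$ and $4$. Hence
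\begin{equation}\label{eq:eps}
 \eta\le\varepsilon_t\le(K\log T)^{1/3}\,t^{-1/3}\qquad(2\le t\le T).
\end{equation}
Let $d_{j,t}=\hat p_{j,t-1}-p_j$ be the error of arm $j$ at the start of round $t$.

\smallskip\noindent
\textbf{Step 1: the error at the pulls.}
Fix an arm $j$ and let $Y_1,\dotsc,Y_T$ be its first $T$ observations; to define them all, we imagine pulling $j$ another $T$ times after round $T$. These are i.i.d.\ copies of $X_{j,1}$. Indeed, the event that the $n$-th pull of $j$ occurs in round $t$, and on that event the values $Y_1,\dotsc,Y_{n-1}$, are determined by $(H_{t-1},k^{(t)})$, of which $X_{j,t}$ is independent. Each $Y_n$ has variance at most $p_j-p_j^2$, since $Y_n^2\le Y_n$.

Let $\bar Y_n$ be the mean of $Y_1,\dotsc,Y_n$, with $\bar Y_0=0$. Just before the $(n+1)$-th pull of $j$, its estimate is $\bar Y_n$. So, on every run,
\[
 \sum_{t=1}^T\mathbf{1}_{k^{(t)}=j}\,d_{j,t}^2
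 =\sum_{n=0}^{T_j(T)-1}(\bar Y_n-p_j)^2
 \le\sum_{n=0}^{T-1}(\bar Y_n-p_j)^2.
\]
The last sum involves only fixed sample sizes. Taking expectations gives
\begin{equation}\label{eq:pulls}
 \sum_{t=1}^T\E\bigl[\mathbf{1}_{k^{(t)}=j}\,d_{j,t}^2\bigr]
 \le p_j^2+\sum_{n=1}^{T-1}\frac{p_j-p_j^2}{n}
 \le p_j(1+\log T)\le2p_j\log T.
\end{equation}

\smallskip\noindent
\textbf{Step 2: the error in all rounds.}
For $2\le t\le T$ we have $\pi_{j,t}\ge\eta/K$ by~\eqref{eq:pi} and~\eqref{eq:eps}. As $d_{j,t}$ is determined by $H_{t-1}$,
\[
 \E\bigl[\mathbf{1}_{k^{(t)}=j}\,d_{j,t}^2\bigr]
 =\E\bigl[\pi_{j,t}\,d_{j,t}^2\bigr]
 \ge\frac{\eta}{K}\,\E\bigl[d_{j,t}^2\bigr].
\]
By Cauchy--Schwarz, \eqref{eq:pulls} and $K\log T=T\eta^3$, it follows that
\begin{equation}\label{eq:rounds}
 \sum_{t=2}^T\E|d_{j,t}|
 \le\Bigl(T\sum_{t=2}^T\E\bigl[d_{j,t}^2\bigr]\Bigr)^{1/2}
 \le\Bigl(\frac{2p_j\,TK\log T}{\eta}\Bigr)^{1/2}
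 =\sqrt{2p_j}\;T\eta.
\end{equation}

\smallskip\noindent
\textbf{Step 3: the visit count.}
Substituting $\hat p_{j,t-1}=p_j+d_{j,t}$ in~\eqref{eq:prop} gives
\[
 Zq_{k,t}-p_k=(1-q_{k,t})\,d_{k,t}-q_{k,t}\sum_{j\ne k}d_{j,t}.
\]
Every coefficient on the right has absolute value at most $1$. Also $|\pi_{k,t}-q_{k,t}|\le\varepsilon_t$ by~\eqref{eq:pi}. Therefore
\[
 \Bigl|\pi_{k,t}-\frac{p_k}{Z}\Bigr|\le\varepsilon_t+\frac1Z\sum_j|d_{j,t}|.
\]
Now $\E\,T_k(T)=\sum_{t=1}^T\E\,\pi_{k,t}$. We bound the deviation in round $1$ by $1$, and use the last inequality with~\eqref{eq:rounds} for the other rounds:
\[
 \Bigl|\E\,T_k(T)-\frac{Tp_k}{Z}\Bigr|
 \le1+\sum_{t=2}^T\varepsilon_t+\frac{T\eta}{Z}\sum_j\sqrt{2p_j}.
\]
Finally, \eqref{eq:eps} and $K\log T\ge1$ give
\[
 1+\sum_{t=2}^T\varepsilon_t\le(K\log T)^{1/3}\sum_{t=1}^Tt^{-1/3}\le\frac32\,T\eta.
\]
Dividing by $T$ proves~\eqref{eq:main}.
\end{proof}

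\subsection{Sharpness and Comparison}\label{subsec:sharp}

Exploration alone prevents this algorithm from converging faster.

\begin{example}[the rate is sharp]\label{ex:sharp}
Let $K\ge2$, $p_1=1$ and $p_2=\dotsb=p_K=0$. Take any $T\ge4$ with $\eta=(K\log T/T)^{1/3}\le1$. By~\eqref{eq:pi} and~\eqref{eq:eps}, we have $1-\pi_{1,t}\ge(1-1/K)\,\varepsilon_t\ge\eta/2$ for $2\le t\le T$. Together with Theorem~\ref{thm:main}, this gives
\[
 \frac38\,\eta\le1-\frac{\E\,T_1(T)}{T}\le3\eta.
\]
\end{example}

\begin{remark}[dependence on $Z$]\label{rem:Z}
The proof in~\cite{Hasuo} absorbs factors $1/Z$ and $1/Z^2$ into the constant of~\eqref{eq:original}. Some such dependence is necessary for any algorithm. Take two arms, one always returning $0$ and the other Bernoulli with mean $1/(2T)$, and compare this with the instance where they are swapped. Use the same Bernoulli variables and the same internal randomness in both. With probability at least $1/2$, all $T$ Bernoulli variables vanish and the two runs coincide. The two values of $\E\,T_1(T)/T$ thus differ by at most $1/2$, while their targets are $0$ and $1$. One instance therefore has error at least $1/4$.
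\end{remark}

\begin{remark}[related analyses]\label{rem:related}
Lu et al.~\cite{Lu} pursue the same target distribution with optimism bonuses in place of uniform exploration. Their analysis uses clean events, a finite-time law of the iterated logarithm and the Azuma--Hoeffding inequality. Pedramfar and Ravanbakhsh~\cite{PR} take the softmax of the means as the target. They obtain total variation error $T^{-1/2}$, up to logarithmic factors, by greedy sampling after a short warm-up; like Step~3, their analysis bounds visit frequencies through the per-round distributions. Both works concern algorithms other than that of Definition~\ref{def:algo}.

The error of an adaptively collected sample mean is studied in general by Shin, Ramdas and Rinaldo~\cite{SRR}. For exploration rates of order $t^{-1/3}$, Lin, Ham and Bojinov~\cite{LHB} obtain estimation error $O(T^{-1/3})$ at the final time by first bounding the visit counts from below with high probability. Theorem~\ref{thm:main} needs the error only on average over time, which is why Steps~1 and~2 can do without such a bound.
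\end{remark}

\end{document}
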